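# Efficient estimation of marginal structural models with continuous time-varying treatments: sharp conditions without density rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequentially doubly robust estimators of marginal structural models are efficient when, at each time point, the $L_2$ errors of an inverse treatment density and of an outcome regression have product $o(n^{-1/2})$. For continuous treatments this asks for a rate of conditional density estimation, which may not exist. We show that no such rate is needed if the outcome regression has $s$ derivatives in the current dose. Let $\varepsilon$ be the Wasserstein error of the fitted treatment distribution and $\zeta$ the regression error. We construct an estimator that is efficient whenever $\varepsilon\zeta=o(n^{-1/2-1/(2s)})$ at each time point, and we prove that this exponent cannot be improved. The treatment density need not be smooth, and no smoothness in the history is assumed. We obtain the sharp exponent for every negative Sobolev distance, with the usual product condition as an endpoint. For arbitrary seminorm measures of nuisance error, we give a convex criterion that yields efficient estimation and show that it is also necessary.

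## 1 Introduction

Marginal structural models summarize the mean counterfactual outcome as a function of a treatment sequence (Robins et al., 2000). Their coefficients can be defined by projection, so that the model need not be correct (Neugebauer and van der Laan, 2007). Martin, Santacatterina and Díaz (2024), henceforth MSD, gave an estimator of this projection for treatments of any type. Their Theorem 3 establishes efficiency under bounded weights and the condition
$$\sum_{t=1}^\tau\|\hat r_t-r_t\|\,\|\check T_t-\check T_t^0\|=o_P(n^{-1/2}).\tag{1}$$
Here $r_t$ is a reference density divided by the treatment density, and the second factor is the error of the regression fitted at time $t$. Conditions of this form are standard for longitudinal data (Luedtke et al., 2017; Rotnitzky et al., 2017; Díaz et al., 2023). They have two drawbacks for continuous treatments.

First, a dose distribution may be rough even though the response to the dose is smooth. Without regularity of the density, $r_t$ cannot be estimated at any uniform rate. Second, threshold classifiers, quantile regressions and generative models are naturally assessed in distances between distributions, and these do not control $\|\hat r_t-r_t\|$. MSD identify density estimation as a practical obstacle, and they use discrete treatments in their numerical work.

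Existing remedies need other assumptions. Riesz regression estimates the weights directly, but is analysed through their $L_2$ error (Chernozhukov et al., 2022; see Balkus et al., 2026, for longitudinal representers). Weights can also be chosen to balance a function class in the sample (Kallus and Santacatterina, 2021). Efficiency then holds without a rate for the weights, under a Donsker condition in all arguments of the regression (Hirshberg and Wager, 2021). Higher-order estimators improve on product conditions by using smoothness in the covariates (Robins et al., 2008; Liu et al., 2017; Zhang et al., 2026). When only $L_2$ errors are known, the product rate is optimal at a single time point (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Bonvini et al. (2024) and Hu and Simchi-Levi (2026) study refinements of that structure-agnostic setting. We know of no sharp result in which the treatment mechanism is accurate only in a weak distance.

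This paper has four results. First, we extend the theorem of MSD to arbitrary seminorm measures of error and to weights that need not be bounded or be inverse densities (Theorem 1). Second, we show that the resulting criterion is necessary, whatever the seminorms (Theorem 2). Third, suppose that the fitted treatment law has error $\varepsilon_t$ in the Sobolev norm of order $-\kappa$, and that the regression has error $\zeta_t$ and smoothness $s$ in the current dose. We give an explicit estimator that is efficient if
$$\varepsilon_t\zeta_t=o\big(n^{-(s+\kappa)/(2s)}\big),\qquad t=1,\dots,\tau\tag{2}$$
(Theorem 3). The case $\kappa=0$ is the usual product condition, and $\kappa=1$ covers the Wasserstein distance. Fourth, we determine the minimax rate and show that (2) is sharp (Theorem 4).

Several of our tools are borrowed. The sequential transformation is that of MSD and their predecessors. Projecting a weight through an estimated Gram matrix is a device of Robins et al. (2008). The duality between linear estimators and testing bounds comes from Donoho (1994), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Mixtures over small covariate cells follow Robins et al. (2009) and Balakrishnan et al. (2023).

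## 2 Notation and statement of the problem

We observe $n$ independent copies of $Z=(L_1,A_1,\dots,L_\tau,A_\tau,Y)\sim P$. Write $H_t=(\bar A_{t-1},\bar L_t)$ and $H_{\tau+1}=Z$, and let $G_t$ be the law of $A_t$ given $H_t$. The norm of $L_2(P)$ is $\|\cdot\|$ and the sample mean is $P_n$. Expectations hold fitted functions fixed. Constants $c,C>0$ do not depend on $n$ and may change between lines.

The working model is $m(\gamma\cdot\phi(\bar a,v))$, where $\gamma\in\mathbb R^d$ and $V$ is a baseline covariate. The reference law $\Lambda$ of $(\bar A,V)$ is given. As Lemma 1 of MSD requires, its $V$-marginal is that of $P$, which is no restriction when $V$ is empty. Let $\Lambda_t$ be its conditional law of $A_t$ given $(\bar A_{t-1},V)$. We assume that $r_t=d\Lambda_t/dG_t$ exists. Integrals against $G_t$ and $\Lambda_t$ are over $a_t$, with the history fixed.

Starting from $\bar T_{\tau+1}=Y\phi(\bar A,V)$, define
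$$T_t=E[\bar T_{t+1}\mid A_t,H_t],\qquad \bar T_t=\int T_t\,d\Lambda_t .$$
The projection parameter $\beta$ solves $U_1+U_2(\gamma)=0$, where
$$U_1=E\bar T_1,\qquad U_2(\gamma)=-\int m(\gamma\cdot\phi)\,\phi\,d\Lambda .$$
It has its causal meaning under sequential randomization.

Throughout, $\tau$ and $d$ are fixed and $Y\phi$ is bounded. The map $U_2$ is one-to-one and continuously differentiable, and its Jacobian $\dot U_2(\beta)$ is nonsingular. Conditions on vector-valued functions apply to each coordinate.

## 3 Regression adjustment with general weights

Take any weights $\omega_t(A_t,H_t)$ and regression fits $\check T_t(A_t,H_t)$. Put $\check D_{\tau+1}=Y\phi$ and
$$\check D_t=\int\check T_t\,d\Lambda_t+\omega_t(\check D_{t+1}-\check T_t),\qquad \check T_t^0=E[\check D_{t+1}\mid A_t,H_t].\tag{3}$$
Let $D_t$ be the same transformation at $(r_t,T_t)$. By Theorem 2 of MSD, the efficient influence function is $S=-\dot U_2(\beta)^{-1}(D_1-U_1)$ and the efficiency bound is $\Sigma=\operatorname{Var}S$.

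Split the sample into a fixed number of folds of comparable size. For each fold, fit all nuisance functions on the other folds and evaluate $\check D_1$ on that fold. Let $\hat U_1$ be the mean of the resulting $n$ values, and let $\hat\beta$ solve $\hat U_1+U_2(\gamma)=0$.

MSD use $\omega_t=\hat r_t=d\Lambda_t/d\hat G_t$ for a fitted law $\hat G_t$. The following form of their expansion shows what is required of other weights.

**Lemma 1 (Remainder for general weights).** *Let $R_t=E[\check D_t\mid H_t]-\bar T_t$, so that $R_{\tau+1}=0$ and $ER_1=E\check D_1-U_1$. Define the imbalance*
$$I_t(f)=\int f\,d\Lambda_t-\int\omega_tf\,dG_t .$$
*Then $\check T_t^0-T_t=E[R_{t+1}\mid A_t,H_t]$ and*
$$R_t=I_t(\check T_t-T_t)+E[\omega_tR_{t+1}\mid H_t]=I_t(\check T_t-\check T_t^0)+E[r_tR_{t+1}\mid H_t].\tag{4}$$

A weight therefore has to balance only those functions that can occur as regression errors.

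## 4 Efficiency theory

We describe the accuracy of the fits by two seminorms, which may take the value $+\infty$. The first, $N_t^G$, acts on signed measures on the treatment space. The second, $N_t^T$, acts on bounded functions of $a_t$. They are scaled so that the errors have size of order one, and they may depend on $n$, the history and the training data.

Let $\mathcal G_t$ be the set of signed measures $\nu$ of total mass zero with $N_t^G(\nu)\le1$. Let $\mathcal F_t=\{f:N_t^T(f)\le1\}$. For a given history and $\omega\in L_2(\hat G_t)$, define the convex criterion
$$B_t(\omega)=\sup_{f\in\mathcal F_t}\Big|\int f\,d\Lambda_t-\int\omega f\,d\hat G_t\Big|+\sup_{\nu\in\mathcal G_t,\ f\in\mathcal F_t}\Big|\int\omega f\,d\nu\Big| .\tag{5}$$
The first term is the imbalance under the fitted law. The second is the sensitivity of that balance to errors in the fitted law. The inverse density sets the first term to zero, but it can make the second large.

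**Theorem 1 (Weak convergence under general error measures).** *Let $\delta_t=\check T_t-T_t$ for all $t$, or let $\delta_t=\check T_t-\check T_t^0$ for all $t$. Suppose that, with probability tending to one, the following hold for every $t$ and every fold:*

1. *$|\check T_t|\le C$ and $E[\omega_t^2+r_t^2\mid H_t]\le C$.*
2. *$E\{N_t^G(G_t-\hat G_t)^4+N_t^T(\delta_t)^4\}\le C$. If all $\omega_t$ and $r_t$ are bounded by $C$, second moments suffice.*

*Let $b_n$ bound $B_t(\omega_t)$ over all times, histories and folds. Then $\hat U_1-U_1=O_P(n^{-1/2}+b_n)$. If $b_n=o_P(n^{-1/2})$ and $\|\omega_t-r_t\|+\|\check T_t-T_t\|=o_P(1)$ for all $t$, then*
$$\sqrt n(\hat\beta-\beta)=\sqrt n\,P_nS+o_P(1)\rightsquigarrow N(0,\Sigma).\tag{6}$$

To recover condition (1), let $\varepsilon$ and $\zeta$ be positive bounds on its two factors at time $t$. Take $\omega_t=\hat r_t$ and
$$N_t^G(\nu)=\varepsilon^{-1}\|d(\hat r_t\nu)/dG_t\|_{L_2(G_t)},\qquad N_t^T(f)=\zeta^{-1}\|f\|_{L_2(G_t)} .$$
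Then $B_t(\hat r_t)\le\varepsilon\zeta$. The consistency requirement is also used in the proof given by MSD.

We next show that no estimator, of any form, can improve on criterion (5). We use a benchmark in which $\Lambda_t\ll\hat G_t$ and the seminorms are non-random and free of the history. They are otherwise arbitrary, except that we require
$$N_t^G(\nu)\ge\|d\nu/d\hat G_t\|_\infty,\qquad N_t^T(f)\ge\sup|f|,\qquad N_t^T(1)=o(\sqrt n).$$
The first two inequalities keep the errors bounded; in particular $N_t^G(\nu)=\infty$ unless $\nu\ll\hat G_t$. The third says that the regressions are not already known to parametric accuracy.

In the benchmark, $L_t$ consists of a covariate $X_t\in[0,1]$ and, for $t>1$, an intermediate outcome $Y_{t-1}$. Each $Y_t$ takes values $\pm1$, and $Y=\sum_{t=1}^\tau Y_t$. The working model is linear with $\phi=1$, so $\beta=U_1$. The regression fits are $\check T_t=\sum_{k<t}Y_k$. Let $\mathcal P_n$ contain all laws of such data for which, at every time and history,
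$$N_t^G(G_t-\hat G_t)\le\tfrac12,\qquad N_t^T(\check T_t-T_t)\le\tfrac12 .$$
The fits are exact at the law $P_0$ under which all $X_t,A_t,Y_t$ are independent, $X_t$ is uniform, $A_t\sim\hat G_t$ and $EY_t=0$.

Call an estimator $\tilde\beta$ *centred* if
$$\liminf_n\inf_{P\in\mathcal P_n}\min\{P(\tilde\beta\ge\beta),\,P(\tilde\beta\le\beta)\}\ge\tfrac12 .$$
An estimator that is uniformly asymptotically normal about $\beta$ is centred. For $\rho\in L_2(\hat G_t)$, put
$$K_t(\rho)=\inf_\omega\big\{\|\omega-\rho\|_{L_2(\hat G_t)}+\sqrt n\,B_t(\omega)\big\}.$$

**Theorem 2 (Necessary and sufficient conditions).**

*(a) An estimator that is root-$n$ consistent uniformly over $\mathcal P_n$ exists if and only if $\max_tK_t(0)=O(1)$.*

*(b) Suppose that $\hat G_t$ and $\Lambda_t$ do not vary with $n$, and that $\hat r_t\in L_2(\hat G_t)$. A centred estimator with the efficient expansion (6) at $P_0$ exists if and only if $\max_tK_t(\hat r_t)\to0$.*

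*In both cases the estimator of Section 3 succeeds, with weights that nearly attain the infimum.*

## 5 Construction of an efficient estimator for continuous treatments

We now give explicit weights for errors measured in weak distances. Let $\hat g_t$ be a fitted treatment density, and let $\tilde T_t$ be the output of an arbitrary regression method.

**Assumption 1 (Smoothness in the current dose).** Each $A_t$ takes values in $[0,1]^p$. For every history, the densities $g_t$ and $\hat g_t$ of $G_t$ and $\hat G_t$ lie in $[1/C,C]$, the density $\lambda_t$ of $\Lambda_t$ is at most $C$, and $|\tilde T_t|\le C$. For some $s>0$ and every history $h_t$, the map $a_t\mapsto T_t(a_t,h_t)$ has Hölder norm of order $s$ at most $C$.

The densities need not be continuous. Nothing is assumed about smoothness in covariates or past treatments.

For $f$ on $\mathbb R^p$ with unitary Fourier transform $\mathfrak Ff$, let $|f|_k^2=\int(1+|\xi|^2)^k|\mathfrak Ff(\xi)|^2d\xi$. Extend densities by zero outside the cube. For $\kappa\ge0$, the two nuisance errors are
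$$\mathcal E_t^G=\big(E|\hat g_t-g_t|_{-\kappa}^2\big)^{1/2},\qquad \mathcal E_t^T=\|\tilde T_t-\check T_t^0\| .$$
When $\kappa>0$, the first can be arbitrarily small while $\hat g_t$ stays far from $g_t$ in $L_2$. The second is the error of a single regression, as in (1).

Fix an integer $q\ge\max(s,\kappa)+2$. Let $\mathcal S_t$ be the space of tensor-product splines of order $q$ on the uniform grid with $M_t$ cells per axis. Let $\Pi_t$ be the orthogonal projection onto $\mathcal S_t$ in $L_2([0,1]^p)$, acting on the argument $a_t$. The estimator is computed as follows, with Steps 1 and 2 run within each training sample.

**Step 1.** For each time and history, find the spline $\omega_t\in\mathcal S_t$ that satisfies
$$\int\omega_tf\,\hat g_t\,da=\int f\lambda_t\,da\qquad\text{for all }f\in\mathcal S_t.\tag{7}$$
This is a sparse, positive definite linear system.

**Step 2.** For $t=\tau,\dots,1$, regress $\check D_{t+1}$ on $(A_t,H_t)$ to obtain $\tilde T_t$. Set $\check T_t=\Pi_t\tilde T_t$, and form $\check D_t$ by (3).

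**Step 3.** Compute $\hat U_1$ and $\hat\beta$ as in Section 3.

**Lemma 2 (Order of the remainder).** *Under Assumption 1, $\omega_t$ and $\check T_t$ are bounded uniformly in $M_t$, and*
$$\max_tE|R_t|\le C\sum_{t=1}^\tau\Big\{M_t^{-s}\|\omega_t-r_t\|+\min(1,M_t^\kappa\mathcal E_t^G)\,\mathcal E_t^T\Big\}.\tag{8}$$
*For fixed $P$, $\|\omega_t-r_t\|\le CM_t^\kappa\mathcal E_t^G+o(1)$ as $M_t\to\infty$.*

**Theorem 3 (Weak convergence without a density rate).** *Let Assumption 1 hold, and take $M_t=\lceil n^{1/(2s)}\rceil$. Suppose that $\mathcal E_t^G=O_P(\varepsilon_t)$ and $\mathcal E_t^T=O_P(\zeta_t)$, where $n^{-1/2}\le\zeta_t\to0$. If*
$$\varepsilon_t\zeta_t=o\big(n^{-(s+\kappa)/(2s)}\big)\quad\text{for every }t,$$
*then $\sqrt n(\hat\beta-\beta)=\sqrt n\,P_nS+o_P(1)\rightsquigarrow N(0,\Sigma)$. The sample covariance of $\dot U_2(\hat\beta)^{-1}\check D_1$ is consistent for $\Sigma$.*

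The estimator does not use $\varepsilon_t$ or $\zeta_t$. It is efficient if the condition holds for any one $\kappa\le q-2$. The exponent does not depend on the treatment dimension $p$.

To state sharpness, take the linear working model with $\phi=1$ and uniform $\Lambda$. For $0<\varepsilon_t\le1$ and $n^{-1/2}\le\zeta_t\le1$, put
$$\Delta_t=\min\big\{\zeta_t,\ (\varepsilon_t\zeta_t)^{s/(s+\kappa)}\big\},\qquad M_t=\lceil\Delta_t^{-1/s}\rceil .$$
Let $\mathcal Q_n$ contain all laws and non-random fits $(\hat g_t,\tilde T_t)$ that satisfy $|Y|\le C$, Assumption 1, $\mathcal E_t^G\le\varepsilon_t$ and $\mathcal E_t^T\le\zeta_t$. The constant $C$ is fixed and sufficiently large. An estimator may use both the sample and the fits.

**Theorem 4 (Minimax rate and sharpness of the exponent).** *We have*
$$\inf_{\tilde\beta}\sup_{\mathcal Q_n}E|\tilde\beta-\beta|\asymp n^{-1/2}+\sum_{t=1}^\tau\Delta_t ,$$
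*and the estimator above attains this rate. If (2) fails for some $t$, there is no estimator for which $\sqrt n(\tilde\beta-\beta)/\sigma\rightsquigarrow N(0,1)$ uniformly over $\mathcal Q_n$. Here $\sigma$ may be any bounded positive function of $n$, the law and the fits.*

## 6 Illustrative examples

**Threshold classifiers.** Let $p=1$, and estimate $F_t(a\mid H_t)=P(A_t\le a\mid H_t)$ by binary regressions. For each history, project the fit in $L_2(da)$ onto the convex set of distribution functions with density in $[1/C,C]$. This does not increase its error. By Plancherel's identity, with $\kappa=1$,
$$(\mathcal E_t^G)^2\le\int_0^1\|\hat F_t(a\mid\cdot)-F_t(a\mid\cdot)\|^2\,da .$$
Suppose that the classifiers, in this integrated sense, and the outcome regressions converge at rate $n^{-\alpha}$. Theorem 3 then applies when $\alpha>1/4+1/(4s)$. For instance, the rate $n^{-1/3}$ suffices for every $s>3$.

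**A setting beyond condition (1).** Let $g_t(a\mid h)=\sum_{j\le J}\pi_j(h)k_j(a)$, where the $k_j$ are unknown densities with values in $[1/2,3/2]$. Each $F_t(a\mid\cdot)$ is a bounded linear combination of the $\pi_j$, so roughness of the $k_j$ does not affect its regularity in $h$.

Yet $r_t$ cannot be estimated uniformly consistently, even with $J=1$ and $\lambda_t=1$. Divide $[0,1]$ into $N\gg n$ cells, and let $k_1$ equal $1/2$ and $3/2$ on the two halves of each cell, in random order. The sample carries no information on the order in empty cells. Thus (1) can hold uniformly only if the regression error is $o(n^{-1/2})$.

The change of weights also matters. Let $\tau=1$, $g=\lambda=1$, $E[Y\mid A,L]=\zeta$ and $\check T=0$. Take $\hat g(a)=1+\frac12\cos(2\pi Na)$, whose distribution function has error $O(1/N)$. The weight $1/\hat g$ gives bias $(2/\sqrt3-1)\zeta$ for every $N$.

**Generative models.** For two densities on $\mathbb R^p$ bounded by $C$,
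$$\Big|\int f(\hat g-g)\Big|\le\sqrt C\,\|\nabla f\|_{L_2}W_2(\hat G,G)$$
(Loeper, 2006; Peyre, 2018). Hence $|\hat g-g|_{-1}\le\sqrt C\,W_2(\hat G,G)$. A fitted law that has no density can be replaced by its $W_2$-nearest law with density in $[1/C,C]$, which at most doubles the error. Theorem 3 therefore holds with $\kappa=1$ and $\varepsilon_t$ the root mean squared Wasserstein error. The Fourier formula for the energy distance (Székely and Rizzo, 2013) shows similarly that its square root is covered with $\kappa=(p+1)/2$.

## 7 Discussion

The product of two $L_2$ errors is one evaluation of criterion (5), and inverse densities are one way to control that criterion. When the treatment law is accurate only in a weak distance, smooth weights that balance smooth functions give efficient inference under a condition that cannot be relaxed.

Theorem 3 uses assumptions absent from MSD, namely smoothness in the current dose and two-sided density bounds. Some regularity in the dose is unavoidable: for $\kappa>0$, the rate $\Delta_t$ becomes the first-order rate $\zeta_t$ as $s\to0$. The construction needs a known lower bound on $s$. The necessity results are minimax statements, so a particular law may be easier. We have not studied finite-sample performance.

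# Supplementary Material

We treat one coordinate of $\phi$ at a time. Write $\Omega_t=\prod_{k\le t}\omega_k$ and $W_t=\prod_{k\le t}r_k$, with $\Omega_0=W_0=1$.

## A Remainder for general weights (Lemma 1)

The formula for $\check T_t^0-T_t$ is the tower property. Conditioning (3) on $H_t$ gives
$$R_t=\int(\check T_t-T_t)\,d\Lambda_t-\int\omega_t(\check T_t-\check T_t^0)\,dG_t .$$
Substituting for $\check T_t^0$ in the second integral gives the first identity in (4). Substituting for $T_t$ in the first integral gives the second. ∎

## B Weak convergence under general error measures (Theorem 1)

Condition on a training sample for which the two assumptions hold. Successive conditioning gives $\|\Omega_t\|+\|W_t\|\le C$. It also shows that $\|\check D_1\|\le C$ and that $\check T_t^0$ is bounded.

*Bias.* Write
$$I_t(\delta_t)=\Big\{\int\delta_t\,d\Lambda_t-\int\omega_t\delta_t\,d\hat G_t\Big\}-\int\omega_t\delta_t\,d(G_t-\hat G_t).$$
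Rescaling the two errors into $\mathcal F_t$ and $\mathcal G_t$ yields
$$|I_t(\delta_t)|\le b_n\{1+N_t^T(\delta_t)\}\{1+N_t^G(G_t-\hat G_t)\}.$$
By (4), $ER_1$ equals $\sum_tE[\Omega_{t-1}I_t(\delta_t)]$ for the first choice of $\delta_t$, and $\sum_tE[W_{t-1}I_t(\delta_t)]$ for the second. Hölder's inequality with exponents $(2,4,4)$ gives $|ER_1|\le Cb_n$. For bounded weights use $(\infty,2,2)$.

Chebyshev's inequality within each fold now proves the first claim. These bounds depend only on the stated constants, and for the first choice of $\delta_t$ they use no condition on $r_t$.

*Convergence of the transformation.* Suppose that $0\le\xi_n\le C$ and $E\xi_n=o_P(1)$. For every $x>0$,
$$E[W_t^2\xi_n]\le CE[W_t^21\{W_t>x\}]+x^2E\xi_n,$$
and therefore
$$E[W_t^2\xi_n]=o_P(1).\tag{9}$$
We have
$$\Omega_t-W_t=(\Omega_{t-1}-W_{t-1})\omega_t+W_{t-1}(\omega_t-r_t).$$
The first term has norm at most $C\|\Omega_{t-1}-W_{t-1}\|$. For the second, apply (9) with $\xi_n=E[(\omega_t-r_t)^2\mid H_t]$. Induction gives $\|\Omega_t-W_t\|=o_P(1)$.

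Unrolling (3) gives
$$\check D_1=\Omega_\tau Y\phi+\sum_t\Big\{\Omega_{t-1}\int\check T_t\,d\Lambda_t-\Omega_t\check T_t\Big\}.$$
Both $\check T_t-T_t$ and $\int(\check T_t-T_t)d\Lambda_t=E[r_t(\check T_t-T_t)\mid H_t]$ are bounded and have norm $o_P(1)$. Another use of (9) gives $\|\check D_1-D_1\|=o_P(1)$.

*Conclusion.* By the conditional Chebyshev inequality, the centred mean of $\check D_1-D_1$ over each fold is $o_P(n^{-1/2})$. Its expectation is $ER_1=o_P(n^{-1/2})$. Hence $\hat U_1=P_nD_1+o_P(n^{-1/2})$. The inverse function theorem for $U_2$ and the central limit theorem give (6). ∎

## C Necessary and sufficient conditions (Theorem 2)

Fix $t$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\hat G}$ refer to $L_2(\hat G_t)$. Each $\nu\in\mathcal G_t$ equals $u\hat G_t$ for some $u$ with $|u|\le1$ and $\int u\,d\hat G_t=0$. Let $\mathcal K$ be the convex hull of the products $uf$, where $u\hat G_t\in\mathcal G_t$ and $f\in\mathcal F_t$.

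**Lemma 3 (Duality).** *For $\rho\in L_2(\hat G_t)$,*
$$n^{-1/2}K_t(\rho)\le\sup\Big\{\int f\,d\Lambda_t-\langle\rho,e\rangle:\ f\in\mathcal F_t,\ f-e\in\mathcal K,\ \|e\|_{\hat G}\le n^{-1/2}\Big\}.$$

*Proof.* For $x\in L_2(\hat G_t)$, let $\pi(x)$ be the same supremum with the constraint $f-e-x\in\mathcal K$. The function $\pi$ is concave and bounded above. It is bounded below on the ball $\|x\|_{\hat G}\le n^{-1/2}$, as the choice $f=0$, $e=-x$ shows. It is therefore continuous at zero and has a supergradient $\omega$ there, so that $\pi(x)\le\pi(0)+\langle\omega,x\rangle$ for all $x$.

Take any $f\in\mathcal F_t$, $k\in\mathcal K$ and $\|e\|_{\hat G}\le n^{-1/2}$, and set $x=f-k-e$. Then
$$\Big\{\int f\,d\Lambda_t-\langle\omega,f\rangle\Big\}+\langle\omega,k\rangle+\langle\omega-\rho,e\rangle\le\pi(0).$$
The three variables range independently over symmetric sets. Taking suprema gives $B_t(\omega)+n^{-1/2}\|\omega-\rho\|_{\hat G}\le\pi(0)$. ∎

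**Lemma 4 (Least favourable laws).** *Let $f=\sum_ip_iu_if_i+e$, where $(p_i)$ is a finite probability vector and $f,u_i,f_i$ are bounded by one. Assume $\int u_i\,d\hat G_t=0$ and $\|e\|_{\hat G}\le n^{-1/2}$, and let $0<\eta\le1$. There is a finite family of laws with the following properties.*

1. *Each differs from $P_0$ only in the law of $(A_t,Y_t)$ given $X_t$. At each value of $X_t$, for some $i$ and some sign $\sigma$,*
$$G_t=(1+\sigma u_i/2)\hat G_t,\qquad E[Y_t\mid A_t,H_t]=\mu:=\frac\eta6(f-2\sigma f_i).$$
2. *Each has parameter $\beta_1=\frac\eta6\int f\,d\Lambda_t$.*
3. *A mixture of their $n$-fold products is within total variation $1/n$ of $\bar P^n$. Here $\bar P$ differs from $P_0$ only in that $E[Y_t\mid A_t,H_t]=\eta e/6$.*
4. *$\chi^2(\bar P^n,P_0^n)\le\exp(1/36)-1$.*

*Proof.* Divide $[0,1]$ into $n^3$ equal cells. Independently for each cell, draw an index $i$ with probability $p_i$ and a fair sign. Let $\sigma$ equal that sign on the left half of the cell and its negative on the right half. Define the law by property 1, which is valid because $|\mu|\le1/2$. The terms in $\sigma$ cancel within each cell, which gives property 2.

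The $n$ values of $X_t$ fall in distinct cells with probability at least $1-1/n$, under every law considered. On that event the pairs $(i,\sigma)$ of different observations are independent. Averaging over one pair gives
$$E_{i,\sigma}(1+\sigma u_i/2)=1,\qquad E_{i,\sigma}\{(1+\sigma u_i/2)\mu\}=\frac\eta6\Big(f-\sum_ip_iu_if_i\Big)=\frac{\eta e}6 .$$
Since $Y_t$ is binary, the mixture agrees with $\bar P^n$ on that event. This proves property 3. Finally, $\chi^2(\bar P,P_0)=\eta^2\|e\|_{\hat G}^2/36\le1/(36n)$, which gives property 4. ∎

For large $n$, the mixture is within total variation $1/3$ of $P_0^n$, where the parameter is zero. The two-point testing inequality then gives, for every estimator,
$$P(|\tilde\beta-\beta|\ge|\beta_1|/2)\ge1/3\quad\text{under }P_0\text{ or under some law of the family.}\tag{10}$$

Under these laws, $T_k-\check T_k$ equals $\beta_1$ for $k<t$, equals $\mu$ for $k=t$, and vanishes for $k>t$. If the decomposition of $f$ comes from Lemma 3, the family therefore lies in $\mathcal P_n$ provided that
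$$|\beta_1|\max_kN_k^T(1)\le1/2.\tag{11}$$

*Necessity in (a).* Suppose that $K_t(0)\to\infty$ along a subsequence. Lemma 3 supplies decompositions with $\sqrt n\int f\,d\Lambda_t\to\infty$. Since $N_k^T(1)=o(\sqrt n)$, we can choose $\eta$ so that (11) holds and $\sqrt n\beta_1\to\infty$. Then (10) rules out uniform root-$n$ consistency.

*Necessity in (b).* Suppose that $K_t(\hat r_t)\ge12c_0>0$ along a subsequence. By Lemma 3 we can choose a decomposition and $\eta$ with
$$\beta_1-\frac\eta6\langle\hat r_t,e\rangle=c_0n^{-1/2}.$$
Then $\beta_1=O(n^{-1/2})$, so (11) holds for large $n$.

At $P_0$ the efficient influence function is $S_0=\sum_kY_k\prod_{j\le k}\hat r_j(A_j)$. Let $v_0^2\in(0,\infty)$ be its variance. If $\tilde\beta=P_nS_0+o_P(n^{-1/2})$ under $P_0$, the same holds under $\bar P^n$, by property 4 and the Cauchy–Schwarz inequality.

Under $\bar P$, the variable $S_0$ has mean $\eta\langle\hat r_t,e\rangle/6$ and second moment $v_0^2$. It is dominated by $\sum_k\prod_{j\le k}\hat r_j$, which is square integrable and whose law does not vary with $n$. Lindeberg's theorem gives
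$$\bar P^n(\tilde\beta\ge\beta_1)\to1-\Phi(c_0/v_0)<1/2 .$$
By property 3, some law of the family has $P(\tilde\beta\ge\beta)\le1-\Phi(c_0/v_0)+o(1)$. Hence $\tilde\beta$ is not centred.

*Sufficiency.* Choose weights $\omega_t(a_t)$ within $1/n$ of the infimum. Then $\check D_1=\sum_t\Omega_tY_t$, and $\hat G_t/2\le G_t\le3\hat G_t/2$ on $\mathcal P_n$.

In (a), the weights have bounded conditional second moments and $b_n=O(n^{-1/2})$. The uniform bias and variance bounds of Section B give the claim.

In (b), $b_n=o(n^{-1/2})$ and $\omega_t\to\hat r_t$ in $L_2(\hat G_t)$. Theorem 1 gives (6) at $P_0$. Over $\mathcal P_n$, the bias is uniformly $o(n^{-1/2})$ and the variables $\Omega_t^2$ are uniformly integrable. Moreover,
$$\operatorname{Var}\check D_1\ge E[\Omega_\tau^2\operatorname{Var}(Y_\tau\mid A_\tau,H_\tau)]\ge\tfrac34\,2^{-\tau}\prod_t\|\omega_t\|^2_{L_2(\hat G_t)}\ge c$$
for large $n$. Lindeberg's theorem applies along every sequence of laws in $\mathcal P_n$, so the estimator is centred. ∎

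## D Order of the remainder (Lemma 2)

Fix a history and drop the index $t$. Let $\|\cdot\|_1$ and $\|\cdot\|_2$ be Lebesgue norms on the cube. Let $\mathsf b_j$ be the tensor-product cardinal B-splines of mesh $1/M$ whose supports meet the open cube. They extend each element of $\mathcal S$ to a compactly supported $C^{q-2}$ function on $\mathbb R^p$.

We use three standard facts (Schumaker, 2007).

- The $\mathsf b_j$ are nonnegative, have integral $M^{-p}$, and sum to at most one, with equality on the cube.
- The squared $L_2$ norm of $\sum_jc_j\mathsf b_j$, on the cube or on $\mathbb R^p$, is comparable to $M^{-p}\sum_jc_j^2$.
- A function of bounded Hölder norm of order $s$ is within $CM^{-s}$ of $\mathcal S$ in the supremum norm.

*Boundedness.* We use the band-matrix argument of Demko et al. (1984). The matrix $\Gamma=(M^p\int\mathsf b_j\mathsf b_k\hat g)_{jk}$ has eigenvalues in a fixed interval $[c_1,c_2]\subset(0,\infty)$. Its entries vanish when $|j-k|_\infty\ge q$. In the series
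$$\Gamma^{-1}=c_2^{-1}\sum_{i\ge0}(I-\Gamma/c_2)^i,$$
the $i$th power has norm at most $(1-c_1/c_2)^i$, and its entries vanish when $|j-k|_\infty>iq$. The entries of $\Gamma^{-1}$ therefore decay geometrically in $|j-k|_\infty$, and its absolute row sums are bounded.

The coefficient vector of $\omega$ is $\Gamma^{-1}(M^p\int\mathsf b_j\lambda)_j$, so $|\omega|\le C$ on $\mathbb R^p$. The same argument with $\hat g=1$ shows that $\Pi$ is bounded on $L_\infty$. Being self-adjoint, it is also bounded on $L_1$. In particular, $\check T$ is bounded and $\sup|\Pi T-T|\le CM^{-s}$. All $\check D_t$ and $R_t$ are then bounded.

*Sensitivity to the fitted law.* For $f\in\mathcal S$, the product $\omega f$ is a $C^{q-2}$ piecewise polynomial of fixed degree. Let $k=\lceil\kappa\rceil$. Rescaling each cell and using the equivalence of norms on polynomials gives
$$|\omega f|_k\le CM^k|\omega f|_0\le CM^k\|f\|_2 .$$
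Hölder's inequality in the Fourier integral then gives $|\omega f|_\kappa\le CM^\kappa\|f\|_2$. Combining Plancherel's identity with the boundedness of the densities, we obtain
$$\Big|\int\omega f(\hat g-g)\Big|\le C\min(1,M^\kappa|\hat g-g|_{-\kappa})\,\|f\|_2,\qquad f\in\mathcal S.\tag{12}$$

*The remainder.* Put $\varrho=E[R_{t+1}\mid A_t,H_t]$. By Lemma 1,
$$\check T-T=(\Pi T-T)+\Pi(\tilde T-\check T^0)+\Pi\varrho .\tag{13}$$
By (7), $I(f)=\int\omega f(\hat g-g)$ for $f\in\mathcal S$. The three terms in (13) thus satisfy
$$|I(\Pi T-T)|\le CM^{-s}E[\,|\omega-r|\mid H_t],$$
$$|I(\Pi(\tilde T-\check T^0))|\le C\min(1,M^\kappa|\hat g-g|_{-\kappa})\,\|\tilde T-\check T^0\|_2,$$
$$|I(\Pi\varrho)|\le C\|\varrho\|_1\le CE[\,|R_{t+1}|\mid H_t].$$
The last step uses $g\ge1/C$. Insert these bounds in the first identity of (4), average over the history, and apply Cauchy–Schwarz. This gives
$$E|R_t|\le C\big\{M_t^{-s}\|\omega_t-r_t\|+\min(1,M_t^\kappa\mathcal E_t^G)\mathcal E_t^T+E|R_{t+1}|\big\}.$$
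Backward induction proves (8).

*The weights.* Let $\omega^\circ$ be the projection of $r$ onto $\mathcal S$ in $L_2(G)$. For $f\in\mathcal S$, equation (7) gives
$$\int(\omega-\omega^\circ)fg=\int\omega f(g-\hat g).$$
Take $f=\omega-\omega^\circ$ and use (12). Then $\|\omega-\omega^\circ\|_2\le CM^\kappa|\hat g-g|_{-\kappa}$.

For each history, $\|\omega^\circ-r\|_{L_2(G)}\to0$ as $M\to\infty$, because smooth functions are dense in $L_2$ and are approximated by splines. This quantity is bounded by $C$, so dominated convergence gives $\|\omega^\circ-r\|\to0$. ∎

## E Weak convergence without a density rate (Theorem 3)

Condition (2) says that $M_t^\kappa\varepsilon_t\zeta_t=o(n^{-1/2})$. Since $\zeta_t\ge n^{-1/2}$, it follows that $M_t^\kappa\varepsilon_t\to0$. Lemma 2 therefore gives $\|\omega_t-r_t\|=o_P(1)$. As $M_t^{-s}\le n^{-1/2}$, inequality (8) gives $\max_tE|R_t|=o_P(n^{-1/2})$.

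The $R_t$ are bounded, so $\|R_t\|=o_P(1)$. By (13),
$$\|\check T_t-T_t\|\le C(M_t^{-s}+\mathcal E_t^T+\|R_{t+1}\|)=o_P(1).$$
The last two steps of Section B now give $\|\check D_1-D_1\|=o_P(1)$ and (6).

By the conditional Markov inequality, $P_n|\check D_1-D_1|^2=o_P(1)$. The law of large numbers and the continuity of $\dot U_2$ give consistency of the covariance estimator. ∎

## F Minimax rate and sharpness (Theorem 4)

*Upper bound.* We have $\Delta_t^{-1/s}\le M_t\le2\Delta_t^{-1/s}$, so $M_t^{-s}\le\Delta_t$. If $\Delta_t=\zeta_t$, the second term in (8) is at most $\Delta_t$. Otherwise $\varepsilon_t\zeta_t=\Delta_t^{1+\kappa/s}$, and that term is at most $M_t^\kappa\varepsilon_t\zeta_t\le C\Delta_t$. The bias is thus at most $C\sum_t\Delta_t$. The standard deviation is at most $Cn^{-1/2}$, because $\check D_1$ is bounded.

*Lower bound.* Fix $t$. Use the benchmark data of Section 4, with $\tilde T_k=\sum_{j<k}Y_j$ for all $k$ and $\hat g_k=1$ for $k\ne t$.

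Let $\ell=\lceil\kappa\rceil+1$. Choose a nonzero smooth function $\chi$ supported inside $(0,1)$ such that $\psi=\chi^{(\ell)}$ satisfies $|\psi|\le1$. Extend both functions periodically. With $a^{(1)}$ the first coordinate of $a$, put $z(a)=\psi(M_ta^{(1)})$ on the cube and $z=0$ outside it.

The function $z$ has integral zero. It is $M_t^{-\ell}$ times the $\ell$th derivative in $a^{(1)}$ of a bounded function supported on the cube. Hence $|z|_{-\ell}\le CM_t^{-\ell}$. Since $|z|_0\le1$, Hölder's inequality gives $|z|_{-\kappa}\le CM_t^{-\kappa}$.

For a small constant $c_0\le1/2$, define
$$\hat g_t=1+\frac z2,\qquad u_1=-\frac{c_0\Delta_t}{\zeta_t}\,\frac z{\hat g_t},\qquad f_1=\zeta_t,\qquad f=u_1f_1 .$$
Lemma 4 applies with one index, $e=0$ and $\eta=1$, so that $\bar P=P_0$. Since $\int_0^1\psi=0$, the alternatives have
$$\beta_1=-\frac{c_0\Delta_t}6\int_0^1\frac{\psi}{1+\psi/2}=\frac{c_0\Delta_t}{12}\int_0^1\frac{\psi^2}{1+\psi/2}\ge c\Delta_t .$$

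The law $P_0$ belongs to $\mathcal Q_n$ with zero errors. We check the three requirements for the alternatives.

1. *Treatment mechanism.* The density $g_t$ lies in $[1/4,9/4]$, and the other densities are fitted exactly. For small $c_0$,
$$|g_t-\hat g_t|_{-\kappa}\le Cc_0\Delta_tM_t^{-\kappa}/\zeta_t\le Cc_0\Delta_t^{1+\kappa/s}/\zeta_t\le\varepsilon_t .$$
2. *Smoothness.* The only part of $T_t$ that varies with $a_t$ is $f/6$. Its Hölder norm is at most $Cc_0\Delta_tM_t^s\le Cc_0$. Every other $T_k$ is constant in $a_k$.
3. *Regression errors.* Each $\tilde T_k$ is constant in $a_k$, so $\check T_k=\tilde T_k$. The weights satisfy $\omega_k=1$ for $k\ne t$, and $\omega_t$ depends only on $a_t$. For $k>t$ the error is zero. For $k=t$ it is $\|\mu\|\le\zeta_t/2$. For $k<t$, averaging over the two halves of each cell gives
$$\check T_k^0-\tilde T_k=E[\omega_t(A_t)Y_t]=\frac16\int\omega_t(f-u_1f_1)\,d\hat G_t=0 .$$

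By (10), the minimax risk is at least $c\Delta_t$ for every $t$.

For the parametric term, apply Lemma 4 at $t=1$ with uniform fitted densities, $u_1=f_1=0$, $\eta=1$ and $f=e=n^{-1/2}$. The only nonzero error is $\mathcal E_1^T=n^{-1/2}/6\le\zeta_1$, so (10) gives the bound $cn^{-1/2}$. Since $\tau$ is fixed, the largest of these lower bounds is comparable to their sum.

*Failure of asymptotic normality.* Suppose that (2) fails at $t$. Because $\zeta_t\ge n^{-1/2}$, we have $\sqrt n\Delta_t\ge c$ along a subsequence, and hence $\sqrt n\beta_1\ge c'>0$. Uniform asymptotic normality with $\sigma\le C$ would give $P_0(\tilde\beta\le0)\to1/2$. It would also give
$$P(\tilde\beta\le0)\le\Phi(-c'/C)+o(1)$$
uniformly over the alternatives. This is impossible, since a mixture of the alternatives is within total variation $1/n$ of $P_0^n$. ∎
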